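# Running Adam in Input-Sparsity Time: Algorithms and Lower Bounds for Lazy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

When each training example touches $k$ of $d$ parameters, a step of the optimizer should cost about $k$ operations. Lazy updates achieve this exactly for stochastic gradient descent (SGD) with weight decay and averaging, and for AdaGrad. To our knowledge no such scheme is known for Adam, and its common sparse versions compute something else. We show that none exists. With learning rates supplied online, the cost of an exact step of AdamW is $k+\sqrt d$ up to logarithmic factors. The lower bound holds even if every continuous function of two numbers has unit cost, and it extends to a dichotomy for a general class of update rules. The obstacle disappears when each update may have relative error $\delta$. We give an algorithm for AdamW with iterate averaging that takes $O(k\log(d/\delta))$ operations per step, uniformly over momentum parameters and schedules. We also show that this overhead cannot be made constant.

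## 1 Introduction

In stochastic optimization, a parameter $\theta\in\mathbb R^d$ is updated from a stream of gradients $g_1,g_2,\dots$. Adam (Kingma and Ba, 2015), with decoupled weight decay (Loshchilov and Hutter, 2019) and a running average of the iterates, applies the following recursion to every coordinate:

$$
\begin{aligned}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t, & v_t&=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2,\\
\theta_t&=\lambda_t\theta_{t-1}-\eta_tq_t, & q_t&=m_t/(\sqrt{v_t}+\epsilon_t),\\
\bar\theta_t&=(1-\alpha_t)\bar\theta_{t-1}+\alpha_t\theta_t .
\end{aligned}\tag{1}
$$

Here $m_0=v_0=0$ and $\bar\theta_0=\theta_0$. We allow any $\beta_{1,t},\beta_{2,t}\in(0,1)$, $\lambda_t>0$, $\eta_t\ge0$, $\alpha_t\in[0,1)$, and any positive nondecreasing $\epsilon_t$. The usual bias correction is included: multiply the learning rate by $\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ and take $\epsilon_t=\epsilon\sqrt{1-\beta_2^t}$. We refer to (1) as AdamW.

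For sparse linear models and embedding tables, step $t$ involves only a set $I_t$ of at most $k\ll d$ coordinates. An *implementation* of the optimizer receives $I_t$ and reports $\theta_{t-1,i}$ and $\bar\theta_{t-1,i}$ for $i\in I_t$. It then receives the hyperparameters of the step and a gradient supported in $I_t$. The other coordinates are *idle*. They still move under (1), so the direct implementation costs order $d$ per step.

A lazy implementation leaves an idle coordinate alone and reconstructs it when it is next needed. Exact schemes with $O(k)$ cost are known for SGD with L2 regularization (Shalev-Shwartz et al., 2007), for L1 and elastic net regularization (Langford et al., 2009; Lipton and Elkan, 2015), for AdaGrad (Duchi et al., 2011), and for averaged SGD (Xu, 2011).

For Adam we know of three substitutes. SparseAdam and LazyAdam freeze the idle coordinates, which gives a different optimizer; see Everett and Paquette (2026) on how momentum interacts with sparsity. Deferred updates can neglect $\epsilon$ (Lee et al., 2025), which is accurate only while $\sqrt v\gg\epsilon$. Finally, one can replay the missed steps until the momentum has died out. For relative accuracy $\delta$ and constant $\beta_1<\sqrt{\beta_2}$, this takes about $\log(1/\delta)/\log(\sqrt{\beta_2}/\beta_1)$ steps per touched coordinate. That is about 160 steps at the default parameters in single precision. The count is unbounded when $\beta_{1,t}\to1$, as in the schedules of Ferbach et al. (2026).

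In this paper we determine the cost of exact AdamW up to logarithmic factors. It is $\Omega(k+\sqrt d)$ and $O((k+\sqrt d)\log^2d)$ per step. For a general class of analytic update rules, we show that either a linear change of variables gives cost $O(k)$, or every exact implementation has cost $\Omega(\sqrt d)$. We then show that relative accuracy $\delta$ costs only $O(k\log(d/\delta))$, with an absolute constant.

The closest lower bounds concern dynamic algebraic problems. Frandsen et al. (2001) used an incompressibility argument to prove an $\Omega(\sqrt d)$ bound for dynamic convolution, nearly matching the periodic rebuilding of Reif and Tate (1997). Our exact bounds follow this pattern. We replace algebraic dimension by two topological facts, which lets us treat arbitrary continuous operations and inexact answers. One of them is the Borsuk–Ulam theorem, used as in DeVore et al. (1989). Our approximate algorithm separates variables in a Cauchy kernel, as the fast multipole method does (Greengard and Rokhlin, 1987). Carmon et al. (2020) used polynomial expansions in a related way to maintain multiplicative weights.

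In the rest of the paper, $d\ge2$ and implementations are deterministic. Unless stated otherwise, memory cells hold real numbers, and an *operation* does one of the following:

- It stores an input, or reports the content of a cell.
- It stores a function of at most two cells. Any function that is continuous on its domain is allowed.
- It *tests* the sign or the integer part of a cell.

The choice of the next operation and of its cells may depend in any way on the index sets and test outcomes seen so far. Initialization is not charged. Our algorithms need only arithmetic, square roots, comparisons and ordinary indexing.

Section 2 proves the dichotomy. Section 3 treats exact AdamW, and Section 4 treats approximate AdamW. Section 5 gives the algorithm and its floating point version, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Stationary Update Rules

We begin with the change of variables that underlies lazy weight decay. Xu (2011) carried it out for the pair $(\theta_t,\bar\theta_t)$.

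**Lemma 1.** *Suppose every idle coordinate carries a vector $\zeta_t$ with $\zeta_t=M_t\zeta_{t-1}$, where $M_t$ is invertible and is the same for all coordinates. Let $P_t=M_t\cdots M_1$. Then $P_t^{-1}\zeta_t$ is constant while the coordinate is idle.*

**Proof.** $P_t^{-1}\zeta_t=P_{t-1}^{-1}M_t^{-1}M_t\zeta_{t-1}$. ∎

If $\zeta$ has fixed length, we get cost $O(k)$ by storing $P_t$ once and $P_t^{-1}\zeta_t$ for each coordinate. To see how far this goes, consider rules of the form

$$
z_t=Dz_{t-1}+\psi(g_t),\qquad \theta_t=\lambda_t\theta_{t-1}-\eta_t\phi(z_t),\tag{2}
$$

with $\bar\theta_t$ as in (1). Here $z_t$ is the fixed-length vector of buffers of one coordinate, $z_0=0$, and $D$ is an invertible matrix. The maps $\psi$ and $\phi$ vanish at $0$ and take $O(1)$ operations. We make two assumptions.

**(A1)** There is a connected open set $U$ with $DU\subseteq U$ that contains all nonzero reachable states, and $\phi$ is real analytic on $U$.

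**(A2)** For some $n$, the map $(g_1,\dots,g_n)\mapsto z_n$ is an open map into $U$ on some nonempty open subset of $\mathbb R^n$.

Assumption (A2) says that no buffer is redundant. The *rank* of the rule is the dimension of the span of the functions $\phi,\ \phi\circ D,\ \phi\circ D^2,\dots$ on $U$.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) If the rank is finite, there is an exact implementation with $O(k)$ operations in every step.*

*(b) If the rank is infinite and $T\ge(n+2)d$, every exact implementation performs at least $T\lfloor\sqrt d\rfloor/(4n+8)$ operations on some input of length $T$ with $k=1$, $\lambda_t=1$ and $\alpha_t=0$.*

Within this class, therefore, no method achieves cost $O(k)$ where Lemma 1 fails.

SGD with momentum has $\phi(m)=m$ and rank one. For the buffers $z=(m,v)$ of Adam, take $U=\{v>0\}$. Assumption (A2) holds with $n=2$, because the Jacobian determinant is a nonzero multiple of $\beta_1g_2-\beta_2g_1$. The direction $m/\sqrt v$ has rank one.

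The direction $m/\sqrt{v+\epsilon}$ has infinite rank. To see this, expand a relation $\sum_jc_j\,\phi\circ D^j=0$ in powers of $v$. The polynomial $\sum_jc_jX^j$ must vanish at $\beta_1\beta_2^l$ for every $l\ge0$, so it is zero. Expanding in powers of $\sqrt v$ gives the same conclusion for $m/(\sqrt v+\epsilon)$. Thus it is the constant $\epsilon$, acting together with momentum, that rules out exact lazy updates.

## 3 Exact AdamW

We now return to (1), where all hyperparameters may vary. Set $\epsilon_0=\epsilon_1$ and

$$
\pi_t=\prod_{j\le t}\beta_{1,j},\qquad \rho_t=\prod_{j\le t}\sqrt{\beta_{2,j}},\qquad e_t=\epsilon_t/\rho_t .
$$

The sequence $e_t$ is strictly increasing. The numbers $\mu=m_t/\pi_t$ and $x=\sqrt{v_t}/\rho_t$ are constant while a coordinate is idle, and

$$
q_t=\frac{\pi_t}{\rho_t}\cdot\frac{\mu}{x+e_t}.\tag{3}
$$

So each step adds a pole to a rational function shared by all coordinates, and each read evaluates that function at one point.

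**Theorem 3.** *(a) Fix any sequences $\beta_{1,t},\beta_{2,t},\epsilon_t$ allowed in (1), and let $T\ge3d$. Every exact implementation of AdamW performs at least $T\lfloor\sqrt d\rfloor/12$ operations on some input of length $T$ with $k=1$, $\lambda_t=1$ and $\alpha_t=0$.*

*(b) There is an exact implementation of AdamW with $O(d)$ memory and $O((k+\sqrt d)\log^2d)$ amortized operations per step.*

Reporting $k$ coordinates takes at least $k$ operations, so the two bounds agree up to a factor $O(\log^2d)$.

Part (a) uses the fact that $\eta_t$ is revealed only at step $t$. This is the usual interface between an optimizer and a scheduler, and Lemma 1 supports it. With ordinary arithmetic, constant cost is impossible even if nothing varies.

**Proposition 4.** *Let all hyperparameters be constant and known in advance, with $\eta>0$ and $\lambda=1$. Suppose the stored functions are limited to constants, $+,-,\times,\div$ and square roots. Then every exact implementation performs at least $d\log_2d$ operations on some input of length $2d$ with $k=1$.*

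## 4 Approximate AdamW

Let $W_0=0$ and $W_t=\lambda_tW_{t-1}+\eta_t|q_t|$. This is the discounted distance that a coordinate has travelled. Let $\bar W_t$ be its average with the weights $\alpha_t$. An implementation is *$\delta$-accurate* if its reports of $\theta_t$ and $\bar\theta_t$ are within $\delta W_t$ and $\delta\bar W_t$ of the values given by (1) on the same gradients.

If $v_t=0$, then $m_t=q_t=0$. Otherwise put $y_t=\epsilon_t/\sqrt{v_t}=e_t/x$, so that

$$q_t=\frac{m_t}{\epsilon_t}\cdot\frac{y_t}{1+y_t}.$$

We approximate $1/(1+y)$ on $[0,1]$ by the polynomial that Cohen et al. (2000) used to sum alternating series. With $\mathsf T_r$ the Chebyshev polynomial of degree $r$, let

$$
R(y)=\frac{\mathsf T_r(1-2y)}{\mathsf T_r(3)},\qquad p(y)=\frac{1-R(y)}{1+y}=\sum_{j=0}^{r-1}p_jy^j .
$$

This is a polynomial because $R(-1)=1$. Define $\tilde q_t=0$ if $v_t=0$, and otherwise

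$$
\tilde q_t=\frac{m_t}{\epsilon_t}\times\begin{cases}y_t\,p(y_t)&\text{if }y_t\le1\quad(\text{regime }+),\\ p(1/y_t)&\text{if }y_t>1\quad(\text{regime }-).\end{cases}\tag{4}
$$

Each term of (4) changes by a common factor on all idle coordinates, so Lemma 1 applies within a regime. Since $e_t$ increases, an idle coordinate changes regime at most once.

**Theorem 5.** *Let $0<\delta\le1/2$ and $r=\lceil\log(2/\delta)/\log(3+\sqrt8)\rceil$. Then $|\tilde q_t-q_t|\le\delta|q_t|$. Algorithm 1 in Section 5 exactly implements (1) with $\tilde q_t$ in place of $q_t$, and is therefore $\delta$-accurate. It uses $O(k\log(d/\delta))$ operations in every step and $O(d+rd/k)$ memory. The constants are absolute.*

This is a backward error guarantee. The computed run is a run of dense AdamW in which each individual update is multiplied by a number in $[1-\delta,1+\delta]$. The statement remains true when the gradients depend on the reports. As with rounding errors, it does not say that two runs with such feedback stay close. Since $\mathsf T_{10}(3)=22619537>2^{24}$, the choice $r=10$ already gives $\delta=2^{-24}$.

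Some optimizers choose the learning rate from norms of whole vectors. For example, LAMB (You et al., 2020) sets $\eta_t$ and $\lambda_t$ for a layer using $\|\theta_{t-1}\|$ and the norm of a linear combination of $q_t$ and $\theta_{t-1}$. These can also be maintained lazily.

**Corollary 6.** *With $O(k(r^2+\log d))$ amortized operations per step, the implementation of Theorem 5 can also supply $\|\theta_{t-1}\|^2$, $\langle\theta_{t-1},\tilde q_t\rangle$ and $\|\tilde q_t\|^2$ for its own iterates, before $\eta_t$ and $\lambda_t$ are chosen.*

Next we show that the overhead must grow with the accuracy. Call an implementation *oblivious* on a family of inputs if, within the family, its sequence of operations depends only on the index sets. We also consider the cell probe model. There, cells hold finitely many bits, computation is free, and only memory accesses are counted.

**Theorem 7.** *(a) Let $L=\log(1/\delta)\ge2$. There is a family of inputs with $k=1$ on which the algorithms of Theorems 3 and 5 are oblivious, and on which every oblivious $\delta$-accurate implementation needs $\Omega(\min\{\sqrt d,\ L/\log L\})$ amortized operations per step.*

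*(b) In the cell probe model with cells and addresses of $O(\log d)$ bits, every $(1/d)$-accurate implementation makes $\Omega(\sqrt{\log d/\log\log d})$ probes in some step. This holds for $k=1$ and rational inputs of $O(\log d)$ bits.*

Part (b) does not assume that the implementation is oblivious.

## 5 Implementation

For $\nu=1-r,\dots,r$, define the modes $a_{\nu,t}=(m_t/\epsilon_t)y_t^\nu$, with $a_{\nu,t}=0$ if $v_t=0$. On an idle coordinate,

$$
a_{\nu,t}=\beta_{1,t}\frac{\epsilon_{t-1}}{\epsilon_t}\Big(\frac{e_t}{e_{t-1}}\Big)^{\nu}a_{\nu,t-1}.\tag{5}
$$

By (4), $\tilde q_t$ equals $\sum_jp_ja_{j+1,t}$ in regime $+$ and $\sum_jp_ja_{-j,t}$ in regime $-$. Hence $\zeta_t=((a_{\nu,t})_\nu,\theta_t,\bar\theta_t)$ satisfies $\zeta_t=M_t^\pm\zeta_{t-1}$, where the sign is the regime at time $t$ and

$$
M_t^\pm=\begin{pmatrix}\Sigma_t&0\\ H_t^\pm&G_t\end{pmatrix},\qquad G_t=\begin{pmatrix}\lambda_t&0\\ \alpha_t\lambda_t&1-\alpha_t\end{pmatrix}.\tag{6}
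$$

Here $\Sigma_t$ is the diagonal matrix of the factors in (5), and $H_t^\pm$ sends the modes at time $t-1$ to $-\eta_t\tilde q_t(1,\alpha_t)^\top$. Let $P_t^\pm=M_t^\pm\cdots M_1^\pm$. Each coordinate stores a time $s$ and its values $(m,v,\theta,\bar\theta)$ at that time.

> **Algorithm 1: Lazy AdamW with averaging**
>
> **CatchUp**$(i,t)$:
> 1. Form $\zeta_s$ from the stored values of coordinate $i$.
> 2. Put $x=\sqrt v/\rho_s$. By bisection, find the largest $s'\in[s,t]$ with $e_{s'}\le x$. If there is none, take $s'=s$.
> 3. Read $\theta,\bar\theta$ from $P_t^-(P_{s'}^-)^{-1}P_{s'}^+(P_s^+)^{-1}\zeta_s$.
> 4. Set $m\leftarrow m\pi_t/\pi_s$, $v\leftarrow v\rho_t^2/\rho_s^2$ and $s\leftarrow t$.
>
> **Step** $t$:
> 1. Call CatchUp$(i,t-1)$ for $i\in I_t$ and for the next $k$ coordinates in cyclic order. Report the values on $I_t$.
> 2. Receive $g_t$ and the hyperparameters. Store $\epsilon_t,\pi_t,\rho_t,e_t$ and $P_t^\pm$.
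> 3. For $i\in I_t$, perform (1) with $\tilde q_t$ in place of $q_t$, and set $s\leftarrow t$.

In floating point arithmetic, the inverses in CatchUp can cause severe cancellation. We avoid them by storing the products of the $M_j^\pm$ over all completed dyadic time intervals of length at most $d$. Each step completes $O(\log d)$ such intervals. Each of $(s,s']$ and $(s',t]$ is a disjoint union of $O(\log d)$ of them, and we apply the corresponding products in order.

To state the error, let $m_t^{\rm abs}$ be the momentum computed from $|g_t|$. Let $A_0=|\theta_0|$ and $A_t=\lambda_tA_{t-1}+\eta_tm_t^{\rm abs}/(\sqrt{v_t}+\epsilon_t)$.

**Proposition 8.** *This variant takes $O(kr\log d)$ operations per step. Run it for $T$ steps with unit roundoff $\varepsilon_{\rm fl}$, with the $p_j$ correctly rounded, and without overflow or underflow. There is an absolute constant $C$ such that, if $Cr^2T^2\varepsilon_{\rm fl}\le1$, each reported $\theta_t$ is within $(2\delta+Cr^2T^2\varepsilon_{\rm fl})A_t$ of its value in (1). The same holds for $\bar\theta_t$, with $A_t$ replaced by its average.*

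Thus mantissas of $O(\log(T/\delta))$ bits suffice.

## 6 Conclusion

For analytic rules of the form (2), exact lazy updates with cost $O(k)$ exist precisely when the rank is finite. Adam fails this test, and its exact cost is $k+\sqrt d$ up to logarithmic factors. Allowing a small relative error in each update reduces the cost to $O(k\log(d/\delta))$.

Two quantitative gaps remain. For schedules known in advance, our exact lower bound is only logarithmic. For approximate implementations that are not oblivious, we have shown that the overhead is unbounded, but we have not determined its order.

## Appendix A. Proofs

We use three classical facts. The first two are in Hurewicz and Wallman (1941).

- The space $\mathbb R^{N-1}$ has open covers by sets of arbitrarily small diameter in which no point lies in more than $N$ sets.
- (Lebesgue) If finitely many closed sets cover $[0,1]^N$ and no point lies in more than $N$ of them, then one of them meets two opposite facets.
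- (Borsuk–Ulam) A continuous map from the boundary of a $B$-dimensional box to $\mathbb R^{B-1}$ takes the same value at two points that are opposite through the center.

**Lemma 9.** *For every continuous $\Phi:[0,1]^N\to\mathbb R^{N-1}$, there are an index $i$ and a fiber $\Phi^{-1}(c)$ whose projection on coordinate $i$ is all of $[0,1]$.*

**Proof.** This is a known consequence of Lebesgue's theorem, and we include the argument. For each integer $l\ge1$, take a cover as in the first fact with diameters below $1/l$. The connected components of the preimages form an open cover of the cube in which no point lies in more than $N$ sets. Pass to a finite subcover and shrink it to a closed cover. Lebesgue's theorem shows that some component $Q_l$ meets two opposite facets. Being connected, $Q_l$ projects onto $[0,1]$ in the corresponding coordinate.

Along a subsequence, this coordinate is a fixed $i$ and the sets $\Phi(Q_l)$ converge to a point $c$. Given $a\in[0,1]$, choose a point of each $Q_l$ with $i$th coordinate $a$. Any limit point of these lies in $\Phi^{-1}(c)$ and has $i$th coordinate $a$. ∎

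The main lower bounds use the following *standard inputs*. Fix an integer $B$ with $N=B^2\le d$, and set $\theta_0=0$, $\lambda_t=1$, $\alpha_t=0$. In the first $nN$ steps, coordinates $1,\dots,N$ are loaded in turn: coordinate $i$ receives $n$ consecutive gradients, the entries of a vector $g^{(i)}$. All later gradients are zero. In each later step $t$, coordinate $i$ therefore moves by $-\eta_tK_{i,t}(g^{(i)})$, for a function $K_{i,t}$ determined by the update rule.

The later steps are grouped into *rounds* of $2B$ steps. In the first $B$ steps of a round, which form a set $J$, the index sets are empty. In each of the last $B$ steps, one coordinate is read. Steps left over at the end have empty index sets. The variable real inputs are the $g^{(i)}$ and the $\eta_t$.

**Lemma 10.** *Let the real inputs range over a closed box $\prod_iX_i\times\prod_tE_t$ with nonempty interior. Suppose that an implementation is oblivious on these inputs and reports $\theta$ with error at most $\Delta\ge0$. Suppose also that for every round and every $i$ there is a finite set $S_i\subset X_i$ such that*

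$$
\max_{g\in S_i}\Big|\sum_{t\in J}u_tK_{i,t}(g)\Big|>2\Delta\tag{7}
$$

*whenever $u$ is the difference of two opposite boundary points of $E_J=\prod_{t\in J}E_t$. Then the reads can be chosen so that every round takes at least $N/2$ operations.*

**Proof.** We choose the reads in order. Consider one round. Fix all learning rates outside $J$. Let $\gamma_i:[0,1]\to X_i$ be a path through the points of $S_i$, and put $g^{(i)}=\gamma_i(\tau_i)$. The input now depends on $\tau\in[0,1]^N$ and $\eta_J\in E_J$. The sequence of operations does not depend on them, so every stored value is a continuous function of $(\tau,\eta_J)$.

Regard each write as creating a separate value. Call a value *old* if it was created before the round, and *new* otherwise. Old values depend only on $\tau$.

Suppose a read is about to be chosen and the round has so far used fewer than $N/2$ operations. These operations accessed at most $N-1$ old values. List them as $\Phi(\tau)\in\mathbb R^{N-1}$, padding with zeros. Every new value created so far is determined by $\Phi(\tau)$ and $\eta_J$. Take the index $i$ and the fiber $\mathcal F$ given by Lemma 9, and read coordinate $i$.

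We claim that this read takes at least $B/2$ operations up to and including the report. Otherwise it accesses at most $B-1$ of the new values that existed before it began. For $\tau\in\mathcal F$, these values form a continuous function $\Psi(\eta_J)\in\mathbb R^{B-1}$ that does not depend on $\tau$. By Borsuk–Ulam, $\Psi(\eta^+)=\Psi(\eta^-)$ for two opposite boundary points of $E_J$.

For every $\tau\in\mathcal F$, the read sees the same values on the inputs $(\tau,\eta^+)$ and $(\tau,\eta^-)$, and so makes the same report. The two correct answers then differ by at most $2\Delta$:

$$
\Big|\sum_{t\in J}(\eta_t^+-\eta_t^-)K_{i,t}(\gamma_i(\tau_i))\Big|\le2\Delta\qquad\text{for all }\tau\in\mathcal F .
$$

Since $\tau_i$ takes every value in $[0,1]$ on $\mathcal F$, this contradicts (7).

Hence either the round reaches $N/2$ operations before one of its reads, or each of its $B$ reads costs at least $B/2$. In both cases it costs at least $N/2$. ∎

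For exact implementations, obliviousness can be obtained by restricting the inputs.

**Lemma 11.** *Fix a horizon $T$ and a nonempty open set of real inputs on which an implementation performs a bounded number of operations. Then the set contains a closed box with nonempty interior on which the implementation is oblivious.*

**Proof.** Fix a sequence of index sets. Suppose that the operations before some test are the same throughout a nonempty open set. The tested value is continuous on that set. If it is a noninteger at some point, its sign and integer part are constant near that point. Otherwise it is integer valued, and hence locally constant. In both cases the outcome is constant on a smaller nonempty open set.

Repeat this for each test, and then for each of the finitely many sequences of index sets. The final open set contains a box. ∎

**Proof (Theorem 2).** Let $V$ be the span of the functions $\phi\circ D^j$ on $U$.

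(a) The map $f\mapsto f\circ D$ sends $V$ to itself. It is injective, because an analytic function that vanishes on the open set $DU$ vanishes on $U$. Choose a basis of $V$ among the $\phi\circ D^j$, and let $a(z)$ be the vector of its values at $z$. Then $a(Dz)=Qa(z)$ for an invertible matrix $Q$, and $\phi(z)$ is a linear function of $a(z)$. Both relations also hold at $z=0$.

On an idle coordinate, $\zeta=(z,a(z),\theta,\bar\theta)$ is therefore multiplied by a common block triangular matrix. Its diagonal blocks $D$, $Q$, $\lambda_t$ and $1-\alpha_t$ are invertible, so Lemma 1 applies. A touched coordinate is recovered, updated by (2) and stored again in $O(1)$ operations.

(b) A nontrivial linear relation would express some $\phi\circ D^l$ through the earlier functions. Composing repeatedly with $D$ would then show that $V$ has finite dimension. So the $\phi\circ D^j$ are linearly independent on $U$. By analyticity they are independent on every nonempty open subset of $U$.

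Take standard inputs with $B=\lfloor\sqrt d\rfloor$, with each $g^{(i)}$ in the open set of (A2), and with $\eta_t\in(1,2)$. If the number of operations is unbounded, there is nothing to prove. Otherwise Lemma 11 gives a box on which the implementation is oblivious.

Here $K_{i,t}(g)=\phi(D^{t-ni}z_n(g))$, and $z_n(X_i)$ contains an open subset of $U$. So the $B$ functions $K_{i,t}$, $t\in J$, are linearly independent on $X_i$. Choose $B$ points at which their evaluation matrix is invertible, and call this set $S_i$. Then (7) holds with $\Delta=0$.

Since $T\ge(n+2)N$, the number of rounds is

$$
\Big\lfloor\frac{T-nN}{2B}\Big\rfloor\ge\Big\lfloor\frac{T}{(n+2)B}\Big\rfloor\ge\frac{T}{2(n+2)B}.
$$

By Lemma 10 each round costs at least $B^2/2$, which gives the bound. ∎

**Proof (Theorem 3).** (a) Use standard inputs with $n=1$ and $g^{(i)}>0$. In (3), both $\mu$ and $x$ are fixed positive multiples of $g^{(i)}$. For fixed $i$, the $K_{i,t}$ are thus rational functions with one pole each, and the poles are distinct. They are linearly independent on every interval. The argument for Theorem 2(b) now applies with $n=1$.

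(b) Let $\vartheta_t=(\theta_t,\bar\theta_t)^\top$ and $\Lambda_t=G_t\cdots G_1$, with $G_t$ from (6). Put $c_t=\eta_t(\pi_t/\rho_t)\Lambda_t^{-1}(1,\alpha_t)^\top$. By (1) and (3),

$$
\Lambda_t^{-1}\vartheta_t=\Lambda_{t-1}^{-1}\vartheta_{t-1}-\frac{\mu\,c_t}{x+e_t},\tag{8}
$$

where $\mu$ and $x$ are taken at time $t$.

Divide time into blocks of $B=\lceil\sqrt d\rceil$ steps. Let $F_t(X)=\sum_jc_j/(X+e_j)$, summed over the steps $j\le t$ of the current block. We keep $F_t$ as two numerator polynomials and one denominator, all of degree at most $B$. Adding a term costs $O(B)$. The denominator is positive for $X\ge0$.

Each coordinate stores $\mu$, $x$ and the offset $o=\Lambda_t^{-1}\vartheta_t+\mu F_t(x)$. By (8), the offset is constant while the coordinate is idle. For a coordinate in $I_t$ we report

$$\vartheta_{t-1}=\Lambda_{t-1}\big(o-\mu F_{t-1}(x)\big).$$

We then compute the new values $\mu',x'$ from the gradient, and replace $o$ by $o-\mu F_{t-1}(x)+\mu'F_{t-1}(x')$. By (8), this is the correct offset at time $t$. At the end of a block we replace $o$ by $o-\mu F_t(x)$ for all $d$ coordinates and reset $F$ to zero.

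A polynomial of degree at most $B$ can be evaluated at $l$ points in $O((l+B)\log^2B)$ arithmetic operations, without tests (Borodin and Moenck, 1974). Treating the points in groups of $B$ needs $O(B\log B)$ working memory. The amortized cost is therefore $O((k+B+d/B)\log^2B)$, and the memory is $O(d)$. ∎

**Proof (Proposition 4).** We use the degree method of Strassen (1973). Two facts are needed (Bürgisser et al., 1997, Chapter 8). The degree of an intersection of complex affine varieties, summed over its components, is at most the product of their degrees. Passing to the closure of a linear image does not increase the degree.

Let $\theta_0=0$. Give coordinate $i$ a gradient $g_i>0$ at step $i$, and read it at step $d+i$. The correct report is $f(g_i)$, where

$$
f(g)=-\eta\sum_{j=0}^{d-1}\frac{(1-\beta_1)\beta_1^jg}{\sqrt{1-\beta_2}\,\beta_2^{j/2}g+\epsilon}.
$$

This rational function has $d$ distinct simple poles and degree $d$.

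By Lemma 11, we may assume that a fixed sequence of $S$ operations is performed on an open set of inputs. Shrink the set so that each radicand is either positive or identically zero, and replace roots of the second kind by constants.

Each computed value is now a new variable defined by an equation of degree at most two. The derivative of that equation in the new variable is nonzero. Near a real run, the complex solutions therefore form the graph of a holomorphic function of $(g_1,\dots,g_d)$. The irreducible component containing this graph has dimension $d$ and degree at most $2^S$.

Project this component onto the inputs and the $d$ reports. The closure of the image is the graph of $(f(g_1),\dots,f(g_d))$. Setting all reports equal to a generic constant is a linear condition that leaves exactly $d^d$ points. Hence $d^d\le2^S$. ∎

**Proof (Theorem 5).** When $q_t\ne0$, the ratio $\tilde q_t/q_t$ is $1-R(y_t)$ in regime $+$ and $1-R(1/y_t)$ in regime $-$. On $[0,1]$,

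$$|R|\le1/\mathsf T_r(3)\le2(3+\sqrt8)^{-r}\le\delta .$$

This proves the first claim. Replacing $q_t$ by $\tilde q_t$ does not change $m_t$ or $v_t$. By induction it changes $\theta_t$ by at most $\delta W_t$ and $\bar\theta_t$ by at most $\delta\bar W_t$.

A coordinate that is idle on $(s,t]$ and has $v_s>0$ satisfies $y_j=e_j/x$. It is in regime $+$ on $(s,s']$ and in regime $-$ on $(s',t]$. Two applications of Lemma 1 show that CatchUp is correct. If $v_s=0$, all modes vanish and the two regimes act in the same way.

The matrices (6) are invertible. Their shape, with a diagonal upper block and two further rows, is preserved by products and inverses. A product, an inverse or a multiplication by a vector costs $O(r)$, as does forming $M_t^\pm$ or $\zeta_s$.

Because of the cyclic refresh, every call has $t-s\le\lceil d/k\rceil$. Bisection therefore costs $O(\log d)$, and only the last $O(d/k)$ stored matrices are needed. Each step makes at most $2k$ calls. ∎

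**Proof (Corollary 6).** Maintain $\Gamma^\pm=\sum_i\zeta_{t,i}\zeta_{t,i}^\top$, summed over the coordinates in each regime. Coordinates with $v=0$ are placed in regime $-$. Keep the coordinates of regime $+$ in a heap ordered by $x$. In step $t$, do the following.

1. Subtract the contributions of the coordinates in $I_t$, and remove them from the heap.
2. Extract from the heap every coordinate with $x<e_t$. Compute its $\zeta_{t-1}$ by CatchUp and move its contribution from $\Gamma^+$ to $\Gamma^-$.
3. Multiply both matrices on each side by $\mathrm{diag}(\Sigma_t,1,1)$.
4. Reinsert the coordinates in $I_t$ in their new regimes, with their modes at time $t$ and their values $\theta_{t-1},\bar\theta_{t-1}$.

The three requested numbers are now fixed linear combinations of the entries of $\Gamma^\pm$. Once $\eta_t$ and $\lambda_t$ are chosen, the update of $(\theta,\bar\theta)$ in each regime is a common linear map with $O(r)$ nonzero entries. We apply it to both sides of $\Gamma^\pm$.

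Every matrix update costs $O(r^2)$ and every heap operation costs $O(\log d)$. Each extraction is charged to the touch that last inserted that coordinate. ∎

**Lemma 12.** *Let $B\le T$. Let $x_1,\dots,x_B\in[4,5]$ and $e_1,\dots,e_B\in[1,4]$ each have pairwise distances at least $1/(2T)$. Then for every $u\in\mathbb R^B$,*

$$
\max_i\Big|\sum_tu_t\frac{x_i}{x_i+e_t}\Big|\ge(18T)^{-2B}\|u\|_\infty .
$$

**Proof.** By Cauchy's determinant formula, the entries of the inverse of the matrix $(1/(x_i+e_t))$ have absolute values

$$
\frac{\prod_l(x_i+e_l)\prod_l(x_l+e_t)}{(x_i+e_t)\prod_{l\ne i}|x_i-x_l|\prod_{l\ne t}|e_t-e_l|}\le9^{2B-1}(2T)^{2B-2}.
$$

Its absolute row sums are thus at most $(18T)^{2B}$. Finally, $x_i\ge1$. ∎

**Proof (Theorem 7).** For a horizon $T\ge3$, put $\beta=1-1/T$. Take $\beta_1=\beta$, $\beta_2=\beta^2$, $\epsilon=\lambda=1$, $\alpha=0$, $\theta_0=0$ and $\eta_t\in[1,2]$. Then the numbers $e_t=\beta^{-t}$, $t\le T$, lie in $[1,4)$ and are at least $1/T$ apart.

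Give coordinate $i$ a single gradient $g_i>0$ at step $i$. From then on,

$$
q_{t,i}=\kappa\frac{x_i}{x_i+e_t},\qquad x_i=\sqrt{1-\beta^2}\,\beta^{-i}g_i,\qquad\kappa=\frac{1-\beta}{\sqrt{1-\beta^2}}.
$$

A $\delta$-accurate report has error at most $\Delta=2T\kappa\delta$. Suppose two inputs differ only in $B$ learning rates after the loading, by a vector $u$ with

$$
\|u\|_\infty>4T\delta\,(18T)^{2B}.\tag{9}
$$

By Lemma 12, among any $B$ values of $x_i\in[4,5]$ that are at least $1/(2T)$ apart, there is one for which the two correct answers differ by more than $2\Delta$.

(a) Let $B$ be the largest integer with $B^2\le d$ and $(54B^2)^{2B+1}\le1/\delta$. If there is no such positive integer, the claimed bound is a constant and is trivial. Otherwise $B=\Omega(\min\{\sqrt d,L/\log L\})$.

Take the standard inputs with $n=1$, $T=3B^2$, $E_t=[1,2]$, and $X_i$ the interval on which $x_i\in[4,5]$. Opposite boundary points of $E_J$ have $\|u\|_\infty=1$, so (9) holds. Hence (7) holds with $S_i$ corresponding to $x_i=4+j/B$, $1\le j\le B$. By Lemma 10 the $B$ rounds cost at least $B^3/2$, which is $B/6$ per step.

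The algorithm of Theorem 3 makes no tests. In Algorithm 1, every loaded coordinate has $x>e_t$ throughout, and every other coordinate has $x=0$. So both are oblivious on this family.

(b) We use a simple form of cell sampling (Panigrahy et al., 2010; Larsen, 2012). Let cells and addresses have $w=O(\log d)$ bits, and suppose that each step makes at most $b\ge1$ probes. Set

$$
\ell=\lfloor\tfrac12\log_2d\rfloor,\qquad B=\lceil6bw/\ell\rceil,\qquad N=B(Bb+1)^b,\qquad T=N+B+1 .
$$

Then $B=O(b)$ and $B\log T=O(b^2\log(2b))$. Suppose that $b\le c\sqrt{\log d/\log\log d}$ for a sufficiently small constant $c$, and that $d$ is large. Then

$$N\le2^{\ell/3}\le d\qquad\text{and}\qquad4T(18T)^{2B}<2^\ell .$$

Load $N$ coordinates with learning rate $1$. Use fixed rational gradients of $O(\log T)$ bits such that $|x_i-4-i/T|\le1/(4T)$. Then perform $B$ steps with empty index sets and learning rates

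$$\eta\in\{1+j2^{-\ell}:0\le j<2^\ell\}^B.$$

Since $\delta=1/d\le2^{-2\ell}$, the difference of any two distinct such vectors satisfies (9).

These $B$ steps write at most $Bb$ cells. Consider the $N$ possible reads in the next step. Each probes at most $b$ of the written cells, and there are at most $(Bb+1)^b$ such subsets. So some $B$ reads probe exactly the same subset. Encode $\eta$ by these $B$ indices, together with the addresses and contents of the cells in the subset.

The code determines the $B$ reports. Indeed, each of the reads can be simulated on the memory as it was after loading, with the listed cells overwritten. By the consequence of (9) above, two distinct vectors $\eta$ cannot have the same code. But the number of codes is at most

$$
(2^{2w}+1)^bN^B\le2^{3bw+B\ell/3}\le2^{5B\ell/6},
$$

while there are $2^{B\ell}$ vectors. This is a contradiction. ∎

**Proof (Proposition 8).** The operation count follows from the description in Section 5, since each matrix operation costs $O(r)$.

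We first show that $|p_j|\le1$. All roots of $R$ lie in $(0,1)$ and $R(0)>0$. So $R(-y)=\sum_lc_ly^l$ with $c_l\ge0$ and $\sum_lc_l=R(-1)=1$. Then

$$p(-y)=\sum_lc_l\frac{1-y^l}{1-y},\qquad\text{and hence}\qquad|p_j|=\sum_{l>j}c_l\le1 .$$

The numbers $\pi_t,\rho_t,e_t$ are computed with relative error $O(T\varepsilon_{\rm fl})$. Each $v$ is a sum of nonnegative terms and passes through $O(T)$ updates and calls of CatchUp. Hence $v$, $x$ and $y$ have relative error $O(T^2\varepsilon_{\rm fl})$.

Bisection ends at an endpoint, or at two adjacent times with opposite test outcomes. The true $y_j$ increases on an idle interval. So a step assigned to regime $+$ has $y_j\le1+\tau$, and a step assigned to regime $-$ has $1/y_j\le1+\tau$, where $\tau=O(T^2\varepsilon_{\rm fl})$. For $C$ large enough, $\tau\le1/(4r^2)$. On $[0,1+\tau]$ we then have

$$|R|\le\delta\,\mathsf T_r(1+2\tau)\le\delta\cosh(2r\sqrt\tau)\le2\delta .$$

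In exact arithmetic, these regime assignments would therefore give error at most $2\delta A_t$.

Now fix the assignments and expand the reported $\theta_t$ as a sum. There is one term for $\theta_0$, and one for each choice of a gradient entering the momentum, a step at which that momentum is applied, and a mode. Rounding multiplies each term by its own factor.

The power $y^\nu$, the rescalings of $m$, and the at most $T$ factors from (5) contribute $1+O(rT^2\varepsilon_{\rm fl})$ to this factor. The term passes through $O(rT)$ further additions and multiplications. So the whole factor is $1+O(rT^2\varepsilon_{\rm fl})$.

Since $|p_j|\le1$ and $(1+\tau)^r=O(1)$, the absolute values of the terms sum to $O(r)A_t$. The rounding error is thus $O(r^2T^2\varepsilon_{\rm fl})A_t$. The same expansion, with the nonnegative averaging weights included, gives the bound for $\bar\theta_t$. ∎
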